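# Recovering Single-Crossing Preferences on Trees From Approval Ballots Is NP-Hard, Already With Four Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approval ballot shows which candidates form the top of a voter's ranking and hides everything else. Constantinescu and Wattenhofer gave a polynomial time algorithm deciding whether the hidden rankings could be single-crossing along a line. For fully-ranked ballots, recognition stays polynomial when the line is replaced by a tree. We show that for approval ballots it becomes NP-complete. NP-hardness holds for every class of trees that is closed under subdividing edges and contains a tree with at least four leaves. It also holds for caterpillars of maximum degree three, where no voter is more than one step away from a line. Moreover, unless P = NP, no polynomial time algorithm finds any suitable tree, even if the ballots are promised to come from such a caterpillar, or from a tree with nine leaves. The case of three leaves remains open.

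## 1 Introduction

A political spectrum need not have just two ends. An electorate may share a moderate center from which several factions depart, each in its own direction. Such a society is better drawn as a tree than as a line, and one would like to learn the tree from the votes.

Single-crossing preferences adapt well to this picture. Rankings placed on the vertices of a tree are *single-crossing* if the comparison between any two candidates changes across at most one edge [3, 13]. Much of what is useful about the line survives: with an odd number of voters, the majority relation is the ranking of one of them [3], and Chamberlin–Courant committees can be computed in polynomial time [4]. Given the rankings, a suitable tree can also be found in polynomial time [3, 13], even if some of its voters have not been observed [7].

Often, however, only approval ballots are collected. They are *possibly single-crossing* (PSC) if they can be extended to single-crossing rankings. For the line, Constantinescu and Wattenhofer [5] recognize PSC ballots in polynomial time, answering a question of Elkind and Lackner [9]. Thus, neither passing from lines to trees nor passing from rankings to approvals makes recognition hard on its own. We ask how much branching the result of [5] can accommodate.

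**Our Contribution.** We show that it accommodates very little. Let $\mathcal T$ be any class of trees that is closed under subdividing edges and contains a tree with at least four leaves. Then, deciding whether approval ballots are PSC on a tree from $\mathcal T$ is NP-hard (Theorem 11). The same holds for every class containing all caterpillars of maximum degree three (Theorem 4). This gives the following picture.

| Upper bound on | Polynomial [5] | NP-complete (this paper) |
|---|---|---|
| maximum degree | 2 | 3 |
| number of branching vertices | 0 | 1 |
| distance from a central path | 0 | 1 |
| number of leaves | 2 | every fixed $k\ge4$ |

For caterpillars of maximum degree three, and for trees with nine leaves, we prove more: it is NP-hard to tell ballots that fit such a tree from ballots that fit no tree at all, even with unobserved voters (Theorems 4 and 10). Among subdivision-closed classes, we leave open exactly those whose maximum number of leaves is three.

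**Related Work.** Two other generalizations of the problem in [5] are known to be hard, and both keep the line. Elkind et al. [8] prove NP-hardness for weak orders with unboundedly many indifference classes. Damásdi et al. [6] prove that recognizing $ABAB$-free hypergraphs is NP-complete, which in voting terms allows two crossings per pair of candidates. (One crossing corresponds to the $ABA$-free hypergraphs of Keszegh and Pálvölgyi [12].) We keep two indifference classes and one crossing, and change only the shape of the axis. We know of no earlier result on this problem.

We borrow several ideas. The tie-breaking in Lemma 1 adapts the argument of [8] for the line, and giving each constraint its own layer of candidates is in the spirit of their hardness proof. Our intermediate problem, displaying splits on a tree, comes from phylogenetics. Steel [14] proved it NP-complete, and the splits in Section 4 are modeled on his reduction from betweenness. Section 5.2 relies on Unger's theorem on coloring circle graphs [15].

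**Technical Overview.** We want ballots expressing constraints of the form "these two groups of voters span disjoint subtrees." The obstacle is that a voter has only one approval threshold, so it can pass through only one layer of candidates. We let a voter take part in later layers by approving one private candidate from each. This candidate has to overtake the disapproved candidates before it. On a line, such overtakings interfere with each other, but a voter at a leaf can perform them in isolation. This gives hardness for caterpillars.

With few leaves, many voters have to share a pendant path. We show that they can do so when their sets of layers do not interleave, so pendant paths behave like the pages of a book embedding. A reduction from coloring circle graphs then handles any fixed number $k\ge4$ of leaves. That reduction breaks down if more leaves are available, so we finish with a reduction from satisfiability that needs nine pages for positive instances and excludes all trees for negative ones.

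## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. For a set $X$ of vertices of a tree, $\langle X\rangle$ is the smallest subtree containing $X$, with $\langle\varnothing\rangle=\varnothing$. The *branches* at a vertex are the components left by deleting it. A vertex is *branching* if its degree is at least three. A *caterpillar* is a tree whose vertices are all within distance one of some path.

A *profile* $\mathcal P$ consists of voters $V$, candidates $C$, and a ballot $A_v\subseteq C$ for each $v\in V$. A voter with $A_v=\varnothing$ is *blank*. Blank voters are only a convenience, since adding one candidate approved by everybody and one approved by nobody affects none of our statements. Let $V_{ab}$ be the set of voters who approve $a$ but not $b$.

A ranking *extends* $A_v$ if it places $A_v$ above $C\setminus A_v$. Profile $\mathcal P$ is *PSC on* a tree $T$ with vertex set $V$ if the ballots can be extended to rankings such that, for each pair of candidates, at most one edge of $T$ joins voters who rank that pair differently.

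We also use a weaker notion. Let $T$ be a tree whose vertex set contains $V$, possibly properly. Then $\mathcal P$ is *seemingly single-crossing (SSC) on* $T$ if $\langle V_{ab}\rangle\cap\langle V_{ba}\rangle=\varnothing$ for all $a,b\in C$. PSC implies SSC, and for paths on $V$ the two coincide [8]. All our positive instances will be PSC and all our negative instances will fail to be SSC, so the results apply to both notions.

The following lemma is our tool for constructing rankings. Fix a *reference ranking* $\succ$ of $C$. For a pair $a\succ b$, call the voters in $V_{ab}$ its *supporters* and those in $V_{ba}$ its *dissenters*.

**Lemma 1.** *Let $T$ be a tree on $V$, rooted at a blank voter. Suppose that every pair $a\succ b$ either has no dissenter, or has a dissenter whose rooted subtree contains all dissenters and no supporter. Then $\mathcal P$ is PSC on $T$.*

*Proof.* Give the root the ranking $\succ$. Every other voter $v$ takes their parent's ranking and moves $A_v$ to the front, keeping the order within $A_v$ and within $C\setminus A_v$. These rankings extend the ballots. A pair without dissenters is never reversed. Any other pair is first reversed at the dissenter given by the hypothesis, stays reversed throughout that voter's subtree, and is reversed nowhere else. Hence it changes across exactly one edge. ∎

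Finally, consider an item $x$ occurring in a sequence, such as a variable in a sequence of clauses. Let $\operatorname{first}(x)$ and $\operatorname{last}(x)$ be the first and last positions where it occurs. Another item $y$ *enters* $x$ if $y$ occurs strictly between these positions. Two items *cross* if each enters the other.

## 3 An Approval Encoding of Splits

In this section, we give the construction shared by all our reductions. A *split* $X\mid Y$ is an unordered pair of disjoint nonempty sets, its *sides*, whose elements we call *tokens*. Let $\mathcal S=(X_q\mid Y_q)_{q\in[N]}$ be a sequence of splits. A tree having the tokens among its vertices *displays* $\mathcal S$ if $\langle X_q\rangle\cap\langle Y_q\rangle=\varnothing$ for every $q$.

The profile $\mathcal P(\mathcal S)$ has a candidate $(x,q)$ for every token $x$ of every split $q$. The candidates of split $q$ form the *layer* $L_q$, which inherits the two sides of the split. Write $L_{<q}=L_1\cup\dots\cup L_{q-1}$. There are two kinds of voters.

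1. Every split $q$ has two *connectors*. Voter $u_q$ approves $L_{<q}\cup(X_q\times\{q\})$, and voter $v_q$ approves $L_{<q}\cup(Y_q\times\{q\})$.
2. Every token $x$ is a voter. If $f=\operatorname{first}(x)$ and $Z$ is the side of split $f$ containing $x$, then
$$A_x=L_{<f}\;\cup\;(Z\times\{f\})\;\cup\;\{(x,q): x\text{ occurs in split }q\}.$$

The construction takes polynomial time and treats the two sides of a split symmetrically, so we may rename them at will. We write $\mathcal P_h(\mathcal S)$ for this profile together with $h$ blank voters.

**Lemma 2.** *If $\mathcal P_h(\mathcal S)$ is SSC on $T$, then $T$ displays $\mathcal S$.*

*Proof.* Take $x\in X_q$ and $y\in Y_q$, and put $a=(x,q)$ and $b=(y,q)$. Then $x,u_q\in V_{ab}$ and $y,v_q\in V_{ba}$, so the path from $u_q$ to $x$ avoids the path from $v_q$ to $y$. Letting $x$ and $y$ vary, the unions of these paths are disjoint subtrees containing $X_q$ and $Y_q$, respectively. ∎

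The converse needs care, since candidates from different layers also constrain the tree.

**Lemma 3.** *Let $T$ be a tree on the voters of $\mathcal P_h(\mathcal S)$, rooted at a blank voter, such that:*

- *(a) for every $q$, the subtree of $v_q$ contains $Y_q$ and is disjoint from $X_q\cup\{u_q\}$;*
- *(b) no connector is a descendant of a token;*
- *(c) if a token $y$ is a proper descendant of a token $x$, then $y$ does not enter $x$, and no split has $x$ and $y$ on opposite sides.*

*Then $\mathcal P_h(\mathcal S)$ is PSC on $T$.*

*Proof.* Let the reference ranking list $L_1,\dots,L_N$ in this order. Within $L_q$, side $X_q$ comes before side $Y_q$. Within a side, candidates are sorted by increasing depth of their tokens in $T$, with ties broken arbitrarily. We verify the hypothesis of Lemma 1 for a pair $a\succ b$, where $a\in L_p$ and $b=(x,q)$.

Suppose first that $p=q$ and that $a,b$ are on opposite sides. Then $v_q$ is a dissenter, all dissenters belong to $Y_q\cup\{v_q\}$, and all supporters belong to $X_q\cup\{u_q\}$. Condition (a) gives what we need.

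Otherwise, $a$ lies in an earlier layer than $b$, or on the same side of the same layer. Every voter other than $x$ who approves $b$ then also approves $a$, so only $x$ can dissent. Assume that $x$ does, which implies
$$\operatorname{first}(x)\le p\le q\le\operatorname{last}(x).$$
Suppose a proper descendant $y$ of $x$ is a supporter. By (b), $y$ is a token. Since $y$ does not approve $b$, we have $\operatorname{first}(y)\le q$. There are three cases.

- If $p=q$, then $y$ distinguishes two candidates on the same side, so $a=(y,q)$. As $y$ is deeper than $x$, this gives $b\succ a$.
- If $p<q$ and $p<\operatorname{first}(y)$, then $\operatorname{first}(y)=q=\operatorname{last}(x)$, because $y$ does not enter $x$. By (c), $x$ and $y$ are on the same side of split $q$, so $y$ approves $b$.
- If $p<q$ and $\operatorname{first}(y)\le p$, then $y$ can approve $a$ only by occurring in split $p$ on the side of $a$. Since $y$ does not enter $x$, we get $p=\operatorname{first}(x)$. By (c), $x$ is on that side too, so $x$ approves $a$.

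Each case is contradictory, so the subtree of $x$ contains no supporter. ∎

## 4 Hanging Voters Off the Axis, Caterpillars

Conditions (b) and (c) are vacuous when all tokens are leaves, which leads to our first hardness result. An instance of *non-betweenness* is a set $W$ with a collection of triples $(i,j,k)$ of distinct elements. It asks for a linear order of $W$ in which no triple has $j$ between $i$ and $k$. This problem is NP-hard [11]. The algorithm of [5] works because approval ballots on a line produce only easy instances of it. Allowing one step off the line brings back all instances.

**Theorem 4.** *It is NP-hard to distinguish profiles that are PSC on a caterpillar of maximum degree three from profiles that are SSC on no tree.*

*Proof.* Given a non-betweenness instance, take tokens $\alpha,\beta$, and tokens $i^-,i^+$ for each $i\in W$. Let $\mathcal S$ list, in any order, the splits
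$$\{\alpha,i^-\}\mid\{i^+,\beta\}\quad\text{for each } i\in W,$$
$$\{i^-,i^+,k^-,k^+\}\mid\{j^-,j^+\}\quad\text{for each triple }(i,j,k).$$
Output $\mathcal P_h(\mathcal S)$, where $h$ is the number of tokens.

Suppose some order of $W$ satisfies all triples. List the tokens as $\alpha$, then the pairs $i^-,i^+$ in that order, then $\beta$. In every split, one side entirely precedes the other. Name the earlier side $X_q$ and the later side $Y_q$. Arrange the blank voters in a path, rooted at its first vertex, and attach the $r$-th token as a leaf to the $r$-th blank voter. For each $q$, insert $u_q$ followed by $v_q$ into the path, directly before the blank voter carrying the first token of $Y_q$. The result is a caterpillar of maximum degree three satisfying the conditions of Lemma 3.

Conversely, suppose the profile is SSC on a tree, which then displays $\mathcal S$ by Lemma 2. Let $\pi(x)$ be the vertex of the $\alpha$–$\beta$ path nearest to $x$. The disjoint paths from $\alpha$ to $i^-$ and from $i^+$ to $\beta$ contain $\pi(i^-)$ and $\pi(i^+)$, respectively. These two vertices are therefore distinct, so both lie on the path from $i^-$ to $i^+$.

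Order $W$ by the position of $\pi(i^-)$, breaking ties arbitrarily. If a triple $(i,j,k)$ had $j$ in the middle, then $\pi(j^-)$ would lie on the path from $\pi(i^-)$ to $\pi(k^-)$. It would thus belong to both $\langle\{i^-,i^+,k^-,k^+\}\rangle$ and $\langle\{j^-,j^+\}\rangle$, a contradiction. ∎

## 5 The Case of Few Leaves

The previous reduction spends one leaf on each token. We now show how tokens can share pendant paths, and use this in two further reductions.

### 5.1 Page Colorings

A *page coloring* of $\mathcal S$ assigns colors to the tokens so that:

- **(P1)** every split has a monochromatic side whose color does not appear on the other side;
- **(P2)** tokens of the same color do not cross.

**Lemma 5.** *Suppose $\mathcal S$ has a page coloring with $k$ colors, and let $H$ be a tree with $h\ge2$ vertices and at least $k$ leaves. Then $\mathcal P_h(\mathcal S)$ is PSC on a subdivision of $H$.*

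*Proof.* Name the sides so that $Y_q$ is the one given by (P1). Place the blank voters on $H$, root it anywhere, and assign a different leaf to each color. Extend the leaf of color $c$ by a path consisting of three consecutive parts:

1. the connectors $u_q$ for which $Y_q$ has color $c$;
2. the connectors $v_q$ of the same splits;
3. the tokens of color $c$, by increasing $\operatorname{last}(x)-\operatorname{first}(x)$, where in a tie tokens with more occurrences go first.

The resulting tree is isomorphic to a subdivision of $H$. Conditions (a) and (b) of Lemma 3 hold, and (P1) gives the part of (c) concerning opposite sides.

It remains to exclude that a token $y$ comes after a token $x$ of the same color and enters it. In that case $x$ does not enter $y$, by (P2). Since $\operatorname{first}(x)<\operatorname{last}(y)$, this forces $\operatorname{first}(x)\le\operatorname{first}(y)$. Symmetrically, $\operatorname{last}(y)\le\operatorname{last}(x)$. By the sorting, both are equalities. Then $x$ occurs exactly twice and $y$ at least three times, contrary to the rule for ties. ∎

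### 5.2 Counting Leaves With Chords

A *chord diagram* partitions $[2M]$ into pairs $(s,t)$ with $s<t$, called chords. Chords $(s,t)$ and $(s',t')$ with $s<s'$ *intersect* if $s'<t<t'$. The intersection graphs of chord diagrams are the *circle graphs*. Unger [15] proved that deciding whether a circle graph is $k$-colorable is NP-complete for every fixed $k\ge4$. A diagram can be computed from the graph in polynomial time [10], so we assume it is given.

**Theorem 6.** *Fix a tree $H$ with exactly $k\ge4$ leaves. It is NP-hard to distinguish profiles that are PSC on a subdivision of $H$ from profiles that are SSC on no tree with at most $k$ leaves.*

*Proof.* Given a chord diagram, make every chord a token. For each endpoint $i$, add a token $d_i$ and a set $G_i$ of $k$ tokens, called *guards*. For $i=1,\dots,2M$ in turn, append to $\mathcal S$ the $k$ splits
$$\{g\}\mid G_i\setminus\{g\}\qquad(g\in G_i),$$
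followed by the split $\{x\}\mid\{d_i\}$, where $x$ is the chord with endpoint $i$. This last split has position $q_i=(k+1)i$. Output $\mathcal P_h(\mathcal S)$, where $h$ is the number of vertices of $H$.

Suppose the chords are properly $k$-colored. Give the guards in each $G_i$ distinct colors, and give $d_i$ a color different from that of its chord. Then (P1) holds. Nothing enters $d_i$, a guard is entered only by guards of its own set, and two chord tokens cross exactly when the chords intersect. So (P2) holds too, and Lemma 5 applies.

Conversely, suppose the profile is SSC on a tree $T$ with at most $k$ leaves. By Lemma 2, no guard of $G_i$ lies between two others, so $\langle G_i\rangle$ has $k$ leaves. The number of leaves of a tree with at least two vertices is $2+\sum(\deg v-2)$, summed over its branching vertices. Hence $T$ has exactly $k$ leaves, and $\langle G_i\rangle$ contains all branching vertices of $T$. Let $K$ be the subtree spanned by these vertices. Then $K\subseteq\langle G_i\rangle$ for every $i$, and deleting $K$ leaves $k$ pendant paths, which we call *legs*.

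Put $a_i=(d_i,q_i)$, and let $b_i$ be the other candidate of that layer. The guards in $G_i$ approve $a_j$ and $b_j$ exactly when $j<i$. A chord $x=(s,t)$ has the ballot $L_{<q_s}\cup\{b_s,b_t\}$. Thus $G_t\subseteq V_{a_sb_t}$ and $x\in V_{b_ta_s}$, so $x\notin K$. Color each chord by the leg containing it.

Let $x=(s,t)$ and $x'=(s',t')$ satisfy $s<s'<t<t'$. Then
$$G_t\cup\{x'\}\subseteq V_{a_sb_t},\qquad x\in V_{b_ta_s},$$
$$G_{t'}\cup\{x\}\subseteq V_{b_tb_{t'}},\qquad x'\in V_{b_{t'}b_t}.$$
By the first line, $x$ is not on the path from $K$ to $x'$. By the second, $x'$ is not on the path from $K$ to $x$. So they lie on different legs, and the coloring is proper. ∎

### 5.3 Nine Leaves or No Tree at All, the Main Result

Theorem 6 does not cover classes with unboundedly many leaves, such as all trees with one branching vertex, since there every chord can have its own leg. We need splits that have a page coloring with few colors in the positive case, and are displayed by no tree in the negative case.

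Call a sequence of clauses a *stacked formula* if its variables are partitioned into classes $1,2,3$ such that:

- **(S1)** every clause has exactly three literals, one from each class;
- **(S2)** variables of the same class do not cross;
- **(S3)** all negative occurrences of a variable precede all its positive occurrences.

**Lemma 7.** *Satisfiability of stacked formulas is NP-hard, with the partition given.*

The proof consists of copying variables in a suitable order and is in Appendix A. We now turn a stacked formula $\Phi$ into a sequence of splits $\mathcal S_\Phi$.

**Variables.** Each variable has its own *anchor* tokens $\alpha_0,\alpha_1,\alpha_2$, indexed modulo 3, and its own *wire* tokens $w_0,w_1,\dots$. It contributes splits called *links*, numbered $t=1,2,\dots$ in the order in which they are appended to $\mathcal S_\Phi$. Link $t$ is
$$\underbrace{\{w_{t-1},\alpha_{t+1}\}}_{\text{back side}}\;\Big|\;\underbrace{\{\alpha_t,w_t\}}_{\text{front side}}.$$
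A link may also carry one *probe* for a literal of its variable. This is an extra token, added to the front side if the literal is positive and to the back side if it is negative. The anchor on that side is the probe's *anchor*.

**Clauses.** Process the clauses in order. Consider a clause $\ell_1\lor\ell_2\lor\ell_3$, where the variable $z_c$ of $\ell_c$ has class $c$. For each $(i,j,k)\in\mathbb Z_3^3$, append a *test*, consisting of the following five consecutive splits with four new probes $p,p',r,s$.

| Position | Split |
|---|---|
| 1 | the next link of $z_1$, with probe $p$ for $\ell_1$ |
| 2 | the split with sides $\{p,r\}$ and $\{p',s\}$ |
| 3 | the next link of $z_2$, with probe $r$ for $\ell_2$ |
| 4 | the next link of $z_3$, with probe $s$ for $\ell_3$ |
| 5 | the next link of $z_1$, with probe $p'$ for $\ell_1$ |

Just before the test, append up to two probe-free links for each of $z_1,z_2,z_3$, so that the anchors of $p,r,s$ have indices $i,j,k$, respectively. The anchor of $p'$ then has index $i+1$. This completes $\mathcal S_\Phi$.

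There are 27 tests per clause because we cannot control how the variables are positioned relative to each other in the tree. For any positioning, one of the tests will detect a violated clause.

**Lemma 8.** *If some tree displays $\mathcal S_\Phi$, then $\Phi$ is satisfiable.*

*Proof.* We may assume that all tokens are leaves, since moving each token to a new leaf attached to its old vertex keeps every split displayed. For a variable $z$, let its *center* be the vertex at which its three anchors lie in three different branches. Call a side of a link of $z$ *confined* if it lies within one branch at this center.

Every link has a confined side, as otherwise the subtrees spanned by both sides would contain the center. The front side of link $t$ and the back side of link $t+1$ are not both confined, because they share $w_t$ and contain the distinct anchors $\alpha_t$ and $\alpha_{t+2}$. Consequently, once a front side is confined, all later front sides of that variable are confined.

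Set $z$ to false if all its probe-carrying front sides are confined, and to true otherwise. In the latter case, take a probe-carrying front side that is not confined. No earlier front side is confined, so all earlier back sides are. By (S3), these include all probe-carrying back sides. In either case, *every probe for a false literal lies in the same branch as its anchor*, at the center of its variable.

Suppose a clause $\ell_1\lor\ell_2\lor\ell_3$ is false. Let $o_c$ be the center of $z_c$, and let $B^c_i$ be the branch at $o_c$ containing the anchor of $z_c$ with index $i$. Choose $i\in\mathbb Z_3$ such that
$$o_2\notin B^1_i\qquad\text{and}\qquad o_3\notin B^1_{i+1}.$$
This is possible because each requirement excludes at most one value. As $B^1_i$ is connected and avoids $o_2$, it lies within one branch at $o_2$. Hence some $j$ has $B^2_j\cap B^1_i=\varnothing$. Likewise, some $k$ has $B^3_k\cap B^1_{i+1}=\varnothing$.

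In test $(i,j,k)$ we then have $p\in B^1_i$ and $r\notin B^1_i$, as well as $p'\in B^1_{i+1}$ and $s\notin B^1_{i+1}$. The paths from $p$ to $r$ and from $p'$ to $s$ therefore both contain $o_1$, so the split at position 2 is not displayed, a contradiction. ∎

**Lemma 9.** *If $\Phi$ is satisfiable, then $\mathcal S_\Phi$ has a page coloring with nine colors.*

*Proof.* Fix a satisfying assignment and use the colors $[3]\times\mathbb Z_3$. For a variable of class $c$, give $\alpha_i$ the color $(c,i)$. Give $w_t$ the color $(c,t)$ if the variable is false, and $(c,t+2)$ if it is true.

Initially, give each probe the color of its anchor. Then choose a true literal in each clause, and recolor one probe in each test of that clause:

- if $\ell_1$ is chosen, $p$ takes the color of $r$;
- if $\ell_2$ is chosen, $r$ takes the color of $p$;
- if $\ell_3$ is chosen, $s$ takes the color of $p'$.

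In test $(i,j,k)$, the final colors are as follows.

| Chosen literal | $p$ | $r$ | $p'$ | $s$ |
|---|---|---|---|---|
| $\ell_1$ | $(2,j)$ | $(2,j)$ | $(1,i+1)$ | $(3,k)$ |
| $\ell_2$ | $(1,i)$ | $(1,i)$ | $(1,i+1)$ | $(3,k)$ |
| $\ell_3$ | $(1,i)$ | $(2,j)$ | $(1,i+1)$ | $(1,i+1)$ |

We first check (P1). For the split at position 2, it is visible in the table. Now consider link $t$ of a variable of class $c$, before recoloring. If the variable is false, the front side has the single color $(c,t)$, while the back side has $(c,t-1)$ and $(c,t+1)$. If it is true, the back side has the single color $(c,t+1)$, while the front side has $(c,t)$ and $(c,t+2)$. Thus the side corresponding to the false literal witnesses (P1). A recolored probe is on the other side and receives a color of another class, so (P1) is preserved.

We next check (P2) for pairs involving a probe. Within a test, $p,r,s,p'$ occur at positions $\{1,2\}$, $\{2,3\}$, $\{2,4\}$ and $\{2,5\}$, respectively. Nothing enters $p$ or $r$. Probe $s$ is entered only by $r$ and by anchors and wires of class 2, none of which has the color of $s$. Probe $p'$ is entered only by $r$, by $s$, and by anchors and wires of classes 2 and 3. Of these, only $s$ can have the color of $p'$, and $p'$ does not enter $s$.

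It remains to consider pairs of anchors and wires. The anchors of one variable have distinct colors. A wire occurs in at most two links, which are consecutive among those of its variable, so no anchor or wire of that variable enters it. Finally, let $z,z'$ be distinct variables of the same class. By (S2), we may assume that $z'$ does not enter $z$, and by (S1) they share no clause. Hence no link of $z'$ lies between two links of $z$, so no anchor or wire of $z'$ enters one of $z$. ∎

**Theorem 10.** *Fix a tree $H$ with at least nine leaves. It is NP-hard to distinguish profiles that are PSC on a subdivision of $H$ from profiles that are SSC on no tree.*

*Proof.* By Lemma 7, we may reduce from satisfiability of a stacked formula $\Phi$. Output $\mathcal P_h(\mathcal S_\Phi)$, where $h$ is the number of vertices of $H$. If $\Phi$ is satisfiable, apply Lemmas 9 and 5. If the profile is SSC on some tree, apply Lemmas 2 and 8. ∎

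The two reductions of this section together give our main result.

**Theorem 11.** *Let $\mathcal T$ be a class of trees, closed under isomorphism and under subdividing edges, that contains a tree with at least four leaves. Deciding whether a profile of approval ballots is PSC on some tree in $\mathcal T$ is NP-hard, and so is the same question for SSC. The PSC problem is NP-complete whenever membership in $\mathcal T$ is decidable in polynomial time.*

*Proof.* If some $H\in\mathcal T$ has at least nine leaves, apply Theorem 10 to $H$. Otherwise, choose $H\in\mathcal T$ with the largest number of leaves and apply Theorem 6. Either way, positive instances are PSC on a tree in $\mathcal T$, and negative instances are SSC on no tree in $\mathcal T$. For membership in NP, guess the tree and the rankings. ∎

We record two more consequences. For the second, note that being SSC on some tree is preserved by deleting voters and candidates, so it can be characterized by forbidden subprofiles. On the line, infinitely many are needed [5]. On trees, even an efficiently recognizable infinite list is unlikely to exist.

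**Corollary 12.**

1. *Unless P = NP, no polynomial time algorithm finds a tree on which a given profile is SSC, even under the promise that the profile is PSC on a caterpillar of maximum degree three. The same holds under the promise that it is PSC on a subdivided star with nine leaves.*
2. *Unless NP = coNP, no family of forbidden subprofiles that is recognizable in polynomial time characterizes the profiles that are SSC on some tree.*

*Proof.* SSC on a given tree can be checked in polynomial time. Running an algorithm as in the first statement up to its time bound, and checking its output, would therefore solve the problem of Theorem 4 or Theorem 10. A family as in the second statement would provide short certificates for the negative instances of an NP-hard problem. ∎

## 6 Conclusions and Future Work

We showed that recovering single-crossing preferences from approval ballots becomes NP-hard once the axis may have one branching vertex, or four ends, or voters one step away from it. For fully-ranked ballots, in contrast, recognition is polynomial over arbitrary trees.

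We did not settle trees with three leaves. The construction of Theorem 6 remains valid for $k=3$, but it gives no NP-hardness there: circle graphs can be 3-colored in quasi-polynomial time [1], and a recent preprint gives a polynomial time algorithm [2]. An algorithm for three leaves would have to solve that coloring problem as a special case. It would also be interesting to know whether nine can be lowered to four in Theorem 10, and whether hardness persists when every voter approves only a bounded number of candidates.

## A Proof of Lemma 7

We reduce from 3-SAT with variables $x_1,\dots,x_n$ and clauses $D_1,\dots,D_m$, each consisting of three distinct literals. List all literals as
$$\lnot x_1,\;x_1,\;\dots,\;\lnot x_n,\;x_n.$$
For each literal $\ell$, put $\ell^0=\ell$ and introduce new variables $\ell^1,\dots,\ell^m$. Introduce also variables $a_j,b_j,e_j$ for $j\in[m]$.

We output clauses in rounds $j=1,\dots,m$. Round $j$ traverses the list forwards if $j$ is odd and backwards if $j$ is even. At each literal $\ell$, it outputs the *copy clause* $\ell^{j-1}\lor\lnot\ell^j$. Let $\ell_1,\ell_2,\ell_3$ be the literals of $D_j$ in the order in which this round meets them. Directly after their copy clauses, the round outputs the following additional clauses:

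- after that of $\ell_1$, the clause $\ell_1^j\lor\lnot a_j$;
- after that of $\ell_2$, the clause $a_j\lor\ell_2^j\lor\lnot e_j$ and then $e_j\lor\lnot b_j$;
- after that of $\ell_3$, the clause $b_j\lor\ell_3^j$.

A satisfying assignment of the input extends to the output by setting $\ell^j=\ell$, $a_j=\ell_1$ and $e_j=b_j=\ell_1\lor\ell_2$. Conversely, the four additional clauses of round $j$ imply $\ell_1^j\lor\ell_2^j\lor\ell_3^j$, and the copy clauses give $\ell^j\Rightarrow\ell$. So the two formulas are equisatisfiable.

Put $\ell^j$ in class 1 for odd $j$ and in class 2 for even $j$. In particular, the original variables are in class 2. Put $e_j$ in whichever of classes 1 and 2 does not contain the variables $\ell^j$, and put $a_j,b_j$ in class 3. No clause contains two variables of one class, and (S3) holds by inspection. For (S2), we consider each kind of variable.

- Variable $e_j$ occurs in two consecutive clauses, so nothing enters it.
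- The variables $a_1,b_1,a_2,b_2,\dots$ occupy pairwise disjoint intervals of positions.
- The original variables occupy pairwise disjoint intervals within round 1, while the copies in class 2 occur only from round 2 onwards.
- A copy $\ell^j$ occurs only in rounds $j$ and $j+1$. Hence copies of the same class with different superscripts occupy disjoint intervals.
- If round $j$ meets $\ell$ before another literal $\lambda$, then round $j+1$, if it exists, meets $\ell$ after $\lambda$. Hence $\ell^j$ does not enter $\lambda^j$.

Finally, replace each two-literal clause $D$ by the consecutive clauses $D\lor\lnot d$ and $D\lor d$, where $d$ is a new variable of the missing class. This establishes (S1) and preserves satisfiability and (S3). It also preserves (S2): nothing enters $d$, and duplicating a clause in place does not change whether two variables that share no clause cross. ∎
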